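# Network-Independent Convergence Rates for Harmonic-Coupled Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic-coupled Riccati equations (HCREs) describe the steady state of consensus-on-information distributed filtering. Qian, Duan, Duan and Shi proved that they have a unique solution, to which the filter iteration converges, when the state matrix $A$ is invertible, the system is collectively observable and the weights are primitive. This paper determines when the convergence is uniform over all networks. We assume only a positive definite process noise covariance and row stochastic weights. Then there is at most one solution, and the inverses of the iterates always converge. Their worst-case error after $k$ steps, over all finite networks and all sensors, obeys a trichotomy. If $A$ has no eigenvalue on the unit circle, the error is $O(r^{2k})$ for an explicit $r<1$. If there are such eigenvalues and all are semisimple, it is $O(k^{-1/K})$, where $K$ is their largest condition number in noise-normalized coordinates. If one of them is defective, it does not tend to zero. The first two orders are exact for complex data, and for real data whenever the extremal vector or eigenvalue is real. In the first case we also obtain a network-independent stability margin for the steady-state filter, whenever that filter exists.

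## I. Introduction

### A. Background

A distributed filter is usually assessed through its steady state. In a large sensor network, this is meaningful only if the steady state is approached in a reasonable time. One might expect that time to depend on the diameter of the graph, the mixing of the weights and the quality of the sensors. We show that, for the information matrices, the plant alone decides whether there is a bound free of all three.

### B. Coupled Riccati Equations

The consensus-on-information distributed filter (CIDF) of Battistelli and Chisci [2] propagates its covariance bounds by

$$
P_{i,k+1}=A\Big(\sum_{j=1}^N l_{ij}P_{j,k}^{-1}+S_i\Big)^{-1}A^*+Q,\qquad S_i=\sum_{j=1}^N l_{ij}C_j^*R_j^{-1}C_j. \tag{1}
$$

The stationary equations

$$
P_i=A\Big(\sum_{j=1}^N l_{ij}P_j^{-1}+S_i\Big)^{-1}A^*+Q,\qquad P_i>0, \tag{2}
$$

are the HCREs of Qian *et al.* [1]. Theorems 1 and 2 of [1] state that (2) has a unique solution, which is the limit of (1), if $A$ is invertible, the system is collectively observable and $\mathcal L=[l_{ij}]$ is primitive and row stochastic. Boundedness under detectability-type conditions was studied by Li *et al.* [3]. Hu *et al.* [4] extended uniqueness and convergence to periodic systems and to graphs that need not be connected. They assume invertible dynamics and, for each node, uniform observability from the nodes that reach it.

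These results treat one network at a time. The contraction factor appearing in [1, Section IV-A] is a number $\beta<1$ with $P_i-Q\le\beta P_i$ for all $i$, and it can approach one exponentially fast as the diameter grows. For a single Riccati recursion, rates follow from Bougerol's contraction theorem under observability and controllability conditions [5]. The related equation $X+A^*X^{-1}A=Q$ is linked to the numerical radius in [6], and its fixed-point iteration is analyzed for fixed coefficients in [7]. To our knowledge, the worst case of (1) over networks and sensors has not been determined before.

### C. Contributions

Throughout, $Q>0$ and $\mathcal L$ is row stochastic.

1. Without invertibility, observability or connectivity, $P_{i,k}^{-1}$ converges to a limit independent of the initial value, even if $P_{i,k}$ is unbounded. One reference iteration controls the error for all initial values (**Theorem 1**).
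2. The convergence is uniform over networks if and only if every eigenvalue of $A$ on the unit circle is semisimple. It is uniformly exponential if and only if there is no such eigenvalue. We give explicit rates, which are exact over $\mathbb C$ and, under a reality condition, over $\mathbb R$ (**Theorem 2**, the main result). The lower bounds persist for primitive, collectively observable networks.
3. If $A$ has no eigenvalue on the unit circle and (2) is solvable, the steady-state error matrix has spectral radius at most a number $r<1$ determined by $(A,Q)$ (**Theorem 3**).

Section II sets up the problem and Section III proves the main results. Section IV treats the filter, Section V gives examples and Section VI concludes.

*Notation:* $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $X^*$ is the conjugate transpose. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\rho(\cdot)$ for the spectral radius. For random vectors, $\langle u,v\rangle=\mathbb E\,u^*v$ and $\|u\|^2=\langle u,u\rangle$. Matrix inequalities refer to the Loewner order.

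## II. Preliminaries and Problem Formulation

### A. System Model

The plant and the sensors are

$$
x_{k+1}=Ax_k+\omega_k,\qquad y_{i,k}=C_ix_k+v_{i,k},\qquad i=1,\dots,N,
$$

with $A\in\mathbb F^{n\times n}$ and uncorrelated white noises of covariances $Q>0$ and $R_i>0$. A *network* consists of a finite $N$, a row stochastic matrix $\mathcal L$ and pairs $(C_i,R_i)$ over $\mathbb F$ with any numbers of outputs. We exclude $A=0$, for which (1) is stationary after one step.

The substitutions

$$
A\to Q^{-1/2}AQ^{1/2},\qquad C_i\to C_iQ^{1/2},\qquad P_{i,k}\to Q^{-1/2}P_{i,k}Q^{-1/2}
$$

preserve (1), (2) and the Jordan form of $A$, and they replace $Q$ by $I$. **All statements below are in these coordinates, so $Q=I$.**

### B. Information Weighted Distributed Filtering

Along with (1), node $i$ updates its prediction by

$$
\hat x_{i,k+1}=A\Big(\sum_j l_{ij}P_{j,k}^{-1}+S_i\Big)^{-1}\sum_j l_{ij}\big(P_{j,k}^{-1}\hat x_{j,k}+C_j^*R_j^{-1}y_{j,k}\big).
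$$

The information matrices $P_{j,k}^{-1}$ weight the estimates, and we measure convergence in terms of them. As a reference we use

$$
D_{i,1}=I,\qquad D_{i,k+1}=\Big[A\Big(\sum_j l_{ij}D_{j,k}+S_i\Big)^{-1}A^*+I\Big]^{-1}.
$$

Thus $P_{i,k}^{-1}=D_{i,k+1}$ when all $P_{j,0}=I$. We will see that $D_{i,k}$ decreases to a limit $\Omega_i\ge0$.

### C. Problem Formulation

For fixed $A$, define the worst-case error

$$
\Delta_k=\sup_{\text{networks}}\ \max_i\ \|D_{i,k}-\Omega_i\|_2\in[0,1].
$$

We address two questions.

1. Does $\Delta_k$ control (1) for every initial value?
2. For which $A$ does $\Delta_k$ tend to zero, and how fast?

The answers involve the following quantities. Let

$$
\kappa=\max_{0\ne v\in\mathbb C^n}\frac{2|v^*Av|}{|v|^2+|Av|^2},\qquad r=\frac{1-\sqrt{1-\kappa^2}}{\kappa}, \tag{3}
$$

so that $\kappa=2r/(1+r^2)$. Let $\Lambda$ be the set of eigenvalues of $A$ of modulus one. We have $0<\kappa\le1$, and the equality case of Cauchy–Schwarz shows that $r<1$ exactly when $\Lambda=\emptyset$. If $\Lambda\neq\emptyset$, let $\Pi_\lambda$ be the spectral projector of $\lambda$ and put

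$$
K=\max_{\lambda\in\Lambda}\|\Pi_\lambda\|_2\ge1. \tag{4}
$$

## III. Harmonic-Coupled Riccati Equations

### A. Uniqueness and the Limit of the Iteration

We first write (1) as a least-squares problem along a random walk. This is the dynamic programming argument of Markov jump control [8], applied to the inverse matrices.

Let $\theta_0=i,\theta_1,\dots$ be the Markov chain with transition matrix $\mathcal L$. A *path from* $z\in\mathbb F^n$ is a sequence with $z_0=z$ in which $z_{t+1}$ is a function of $(\theta_0,\dots,\theta_t)$. Put

$$
w_t=z_t-Az_{t+1},\qquad s_{t+1}=\mathbb E\,z_{t+1}^*S_{\theta_t}z_{t+1},\qquad J_k=\sum_{t=0}^{k-1}\big(\|w_t\|^2+s_{t+1}\big).
$$

**Lemma 1.** For $k\ge1$ and positive definite initial values,

$$
z^*P_{i,k}^{-1}z=\min\big\{J_k+\mathbb E\,z_k^*P_{\theta_k,0}^{-1}z_k\big\},\qquad z^*D_{i,k}z=\min\{J_k:\ z_k=0\}, \tag{5}
$$

where both minima are over paths from $z$.

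*Proof.* For $Z>0$, completing the square gives

$$
z^*(AZ^{-1}A^*+I)^{-1}z=\min_y\big(|z-Ay|^2+y^*Zy\big), \tag{6}
$$

with minimizer $y=Z^{-1}A^*(AZ^{-1}A^*+I)^{-1}z$. This proves the first formula for $k=1$. The second is immediate for $k=1$.

The vector $z_1$ is deterministic. Given $\theta_1=j$, the remainder is a path from $z_1$ for the chain started at $j$, and it can be optimized separately for each $j$. For horizon $k+1$, the optimal remaining cost is therefore $z_1^*(\sum_jl_{ij}P_{j,k}^{-1})z_1$, respectively $z_1^*(\sum_jl_{ij}D_{j,k})z_1$, by induction. Now apply (6). ∎

A path with $z_k=0$ can be extended by zero at no cost. Hence $D_{i,k+1}\le D_{i,k}$, and $\Omega_i=\lim_kD_{i,k}$ exists.

**Theorem 1.** For any $A$ and any network, if $p\ge1$ and $0<P_{j,0}\le pI$ for all $j$, then

$$
\|P_{i,k}^{-1}-\Omega_i\|_2\le p\,\|D_{i,k}-\Omega_i\|_2\le p\,\Delta_k,\qquad k\ge1. \tag{7}
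$$

In particular $P_{i,k}^{-1}\to\Omega_i$. The HCREs (2) are solvable if and only if all $\Omega_i>0$, and then $P_i=\Omega_i^{-1}$ is the only solution.

*Proof.* Lemma 1 gives $P_{i,k}^{-1}\le D_{i,k}$. Let $(z_t')$ and $(z_t'')$ attain the first and second minimum in (5). Use the path $p^{-1}z_t'+(1-p^{-1})z_t''$ in the first problem with all initial values equal to $I$, whose minimum is $z^*D_{i,k+1}z$. Since $J_k$ is convex and $P_{j,0}^{-1}\ge p^{-1}I$,

$$
\begin{aligned}
z^*D_{i,k+1}z&\le(1-p^{-1})J_k(z'')+p^{-1}\big(J_k(z')+p^{-1}\|z_k'\|^2\big)\\
&\le(1-p^{-1})\,z^*D_{i,k}z+p^{-1}z^*P_{i,k}^{-1}z .
\end{aligned}
$$

As $D_{i,k+1}\ge\Omega_i$, we obtain

$$
-(p-1)(D_{i,k}-\Omega_i)\le P_{i,k}^{-1}-\Omega_i\le D_{i,k}-\Omega_i,
$$

which proves (7). A solution of (2) is a constant trajectory of (1), so it satisfies $P_i^{-1}=\Omega_i$. Conversely, if all $\Omega_i>0$, passing to the limit in (1) gives a solution. ∎

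**Remark 1.** The hypotheses of [1] or [4] ensure solvability, and hence $\Omega_i>0$. We do not seek new conditions for existence. What Theorem 1 adds is the estimate (7), which needs no bound on $P_{i,k}$.

### B. Convergence Rate of the Iterative Law

In Lemmas 2–4 we take $\mathbb F=\mathbb C$, which includes real networks. Fix a network, a node $i$, a unit vector $z$ and a horizon $m\ge2$. Let $(z_t)$ minimize $J_m$ subject to $z_m=0$. Set $e_m=0$ and, for $t<m$,

$$
e_t=\operatorname{Re}\langle z_t,w_t\rangle,\qquad c_t=\operatorname{Re}\langle z_t,Az_{t+1}\rangle=\|z_t\|^2-e_t .
$$

The next lemma bounds the error by an expression in which the sensors do not appear. Its identity is the ground state representation familiar for Jacobi matrices [9].

**Lemma 2.** For $0\le t<m$,

$$
e_t-e_{t+1}\ge\|w_t\|^2,\qquad 0\le e_t\le1,\qquad \sum_{j<m}\|w_j\|^2\le1. \tag{8}
$$

If $k\le m$ and $\chi_0,\dots,\chi_k$ are real numbers with $\chi_0=1$ and $\chi_k=0$, then

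$$
z^*(D_{i,k}-D_{i,m})z\le\sum_{t<k}c_t(\chi_t-\chi_{t+1})^2. \tag{9}
$$

*Proof.* For $1\le t<m$, the cost is stationary under multiplication of $z_t$ by a real scalar. Thus

$$
\|z_t\|^2+\|Az_t\|^2+s_t=c_{t-1}+c_t. \tag{10}
$$

Equivalently, $e_{t-1}-e_t=\|w_{t-1}\|^2+s_t$. This last equality also holds for $t=m$, since $z_m=0$. Summation gives $e_0=z^*D_{i,m}z\le1$, and (8) follows.

By (10), the cost $J_k$ of the path $(\chi_tz_t)$ is

$$
1+\sum_{t=1}^{k-1}\chi_t^2(c_{t-1}+c_t)-2\sum_{t<k}\chi_t\chi_{t+1}c_t=e_0+\sum_{t<k}c_t(\chi_t-\chi_{t+1})^2 .
$$

It is at least $z^*D_{i,k}z$ by Lemma 1. ∎

When $\Lambda=\emptyset$, we bound the optimal path by the polynomial approximation method of Demko, Moss and Smith [10].

**Lemma 3.** If $\Lambda=\emptyset$, then

$$
\|z_t\|\le\frac{2r^{t-1}}{(1-r)^2}\quad(1\le t<m),\qquad c_t\le\frac{8r^{2t}}{(1-r)^4}\quad(0\le t<m).
$$

*Proof.* Let $H=I+A^*A$. On the space of tuples $U=(u_1,\dots,u_{m-1})$ in which $u_t$ is a function of $(\theta_0,\dots,\theta_{t-1})$, use the inner product

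$$
(U,U')=\sum_t\mathbb E\,u_t^*(H+S_{\theta_{t-1}})u_t' .
$$

Define a self-adjoint operator $\mathcal T$ and a vector $Y$ by

$$
(U,\mathcal TU)=2\operatorname{Re}\sum_{t=1}^{m-2}\langle u_t,Au_{t+1}\rangle,\qquad (U,Y)=\langle Au_1,z\rangle .
$$

The operator $\mathcal T$ couples only adjacent components. The vector $Y$ lies in the first component and has norm at most one.

For each realization of the chain, put $f(\vartheta)=\sum_tu_t\mathrm e^{\mathrm it\vartheta}$. Parseval's identity and (3) give

$$
2\Big|\sum_tu_t^*Au_{t+1}\Big|\le\int_0^{2\pi}2|f^*Af|\frac{d\vartheta}{2\pi}\le\kappa\int_0^{2\pi}f^*Hf\frac{d\vartheta}{2\pi}=\kappa\sum_tu_t^*Hu_t .
$$

Hence $\mathcal T$ has norm at most $\kappa$. The path $(z,u_1,\dots,u_{m-1},0)$ costs $1+(U,(I-\mathcal T)U)-2\operatorname{Re}(U,Y)$, so the minimizer is $(I-\mathcal T)^{-1}Y$. The generating function of the Chebyshev polynomials $T_j$ yields

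$$
(I-\mathcal T)^{-1}=\frac{1+r^2}{1-r^2}\Big(I+2\sum_{j\ge1}r^jT_j(\mathcal T/\kappa)\Big).
$$

Each $T_j(\mathcal T/\kappa)$ has norm at most one, and component $t$ of $T_j(\mathcal T/\kappa)Y$ vanishes for $j<t-1$. So component $t$ of the minimizer has norm at most

$$
\frac{1+r^2}{1-r^2}\cdot\frac{2r^{t-1}}{1-r}\le\frac{2r^{t-1}}{(1-r)^2}.
$$

This norm dominates $\|z_t\|$, which proves the first bound.

For $1\le t\le m-2$, the number $\langle z_t,Az_{t+1}\rangle$ is the matrix element of $\mathcal T$ between components $t$ and $t+1$ of the minimizer. Hence $c_t\le4\kappa r^{2t-1}/(1-r)^4$, and $\kappa\le2r$. Finally, $c_0\le1$ and $c_{m-1}=0$. ∎

When $\Lambda\ne\emptyset$, the optimal path can grow. The next estimate, modeled on the proof of Hardy's inequality, limits this growth.

**Lemma 4.** Suppose $\Lambda\ne\emptyset$ and every $\lambda\in\Lambda$ is semisimple. Let $\alpha=1/K$. Then $\|z_t\|^2\le M(1+t)^{1-\alpha}$ for $0\le t\le m$, where $M$ depends only on $A$.

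*Proof.* Below, $M$ denotes varying constants that depend only on $A$.

*Step 1: a rough bound.* Write

$$
\xi_t^\lambda=\Pi_\lambda z_t,\qquad \eta_t=z_t-\sum_{\lambda\in\Lambda}\xi_t^\lambda,\qquad h_t=\sum_{\lambda\in\Lambda}\|\xi_t^\lambda\|^2 .
$$

Let $\Pi_s$ and $\Pi_u$ be the spectral projectors for the eigenvalues inside and outside the unit circle, and let $A_u$ be the restriction of $A$ to the range of $\Pi_u$. From $z_t=w_t+Az_{t+1}$ and $z_m=0$,

$$
\Pi_sz_t=\sum_{j=t}^{m-1}A^{j-t}\Pi_sw_j,\qquad \Pi_uz_t=A_u^{-t}\Pi_uz-\sum_{j<t}A_u^{j-t}\Pi_uw_j .
$$

Both kernels decay exponentially. Young's convolution inequality and (8) give

$$
\sum_t\|\eta_t\|^2\le M. \tag{11}
$$

Semisimplicity gives

$$
\lambda\xi_{t+1}^\lambda=\xi_t^\lambda-\Pi_\lambda w_t . \tag{12}
$$

By (8) and Cauchy–Schwarz, $h_t\le M(1+t)$.

*Step 2: a weighted energy.* For $2\le t\le m$, let

$$
F_t=t^\alpha e_t+\tfrac{\alpha^2}{2}(t-1)^{\alpha-1}h_t .
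$$

For $2\le t<m$, (8), (12) and $0<\alpha\le1$ imply

$$
\begin{aligned}
(t+1)^\alpha e_{t+1}-t^\alpha e_t&\le\alpha t^{\alpha-1}e_t-t^\alpha\|w_t\|^2,\\
t^{\alpha-1}h_{t+1}-(t-1)^{\alpha-1}h_t&\le t^{\alpha-1}(h_{t+1}-h_t)-(1-\alpha)t^{\alpha-2}h_t,\\
h_{t+1}-h_t&\le-2\operatorname{Re}\sum_\lambda\langle\Pi_\lambda^*\xi_t^\lambda,w_t\rangle+M\|w_t\|^2 .
\end{aligned}
$$

Put $f_t^\lambda=(\alpha I-\alpha^2\Pi_\lambda^*)\xi_t^\lambda$ and $f_t=\sum_\lambda f_t^\lambda$. Substituting $z_t=\sum_\lambda\xi_t^\lambda+\eta_t$ in $e_t$, we get

$$
F_{t+1}-F_t\le-t^\alpha\|w_t\|^2+t^{\alpha-1}\operatorname{Re}\langle f_t,w_t\rangle-\tfrac{\alpha^2(1-\alpha)}2t^{\alpha-2}h_t+M\big(\|w_t\|^2+\|\eta_t\|^2\big).
$$

The first two terms total at most $\frac14t^{\alpha-2}\|f_t\|^2$. Since $\Pi_\lambda\xi_t^\lambda=\xi_t^\lambda$ and $\alpha K=1$,

$$
\|f_t^\lambda\|^2\le(\alpha^2-2\alpha^3+\alpha^4K^2)\|\xi_t^\lambda\|^2=2\alpha^2(1-\alpha)\|\xi_t^\lambda\|^2. \tag{13}
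$$

So the term in $h_t$ absorbs the diagonal part of $\|f_t\|^2$, leaving

$$
F_{t+1}-F_t\le\tfrac14t^{\alpha-2}\sum_{\lambda\ne\mu}\langle f_t^\lambda,f_t^\mu\rangle+M\big(\|w_t\|^2+\|\eta_t\|^2\big). \tag{14}
$$

*Step 3: the cross terms.* If $\alpha=1$, they vanish by (13). Suppose $\alpha<1$ and fix $\lambda\ne\mu$. Let $\pi_t=\langle f_t^\lambda,f_t^\mu\rangle$ and $\zeta=\bar\lambda\mu\ne1$. By Step 1 and $\|w_t\|\le1$,

$$
|\pi_t|\le Mt,\qquad|\pi_t-\zeta\pi_{t+1}|\le M\sqrt t\,\|w_t\| .
$$

For $j<m$,

$$
(1-\zeta)\sum_{t=2}^jt^{\alpha-2}\pi_t=\sum_{t=2}^jt^{\alpha-2}(\pi_t-\zeta\pi_{t+1})+\zeta\sum_{t=2}^jt^{\alpha-2}(\pi_{t+1}-\pi_t).
$$

The first sum on the right has modulus at most $M(\sum_{t\ge2}t^{2\alpha-3})^{1/2}$, by Cauchy–Schwarz and (8). After summation by parts, the second has modulus at most $M(1+j^{\alpha-1}+\sum_{t\ge2}t^{\alpha-2})$. Both series converge because $\alpha<1$.

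Now sum (14), using (8), (11) and $F_2\le M$. This gives $F_t\le M$. Since $e_t\ge0$, it follows that $h_t\le Mt^{1-\alpha}$ for $t\ge2$. Step 1 covers $t=0,1$ and the component $\eta_t$. ∎

For lower bounds, we build networks whose sensors confine the path to prescribed lines. Let $g_0,g_1,\dots\in\mathbb F^n$ and $\sigma_1,\sigma_2,\dots\ge0$, with $\sigma_t=0$ whenever $g_t=0$. Define $b_t=|g_t^*Ag_{t+1}|$ and

$$
q_j=\min\Big\{\sum_{t<j}\big(|\chi_tg_t-\chi_{t+1}Ag_{t+1}|^2+\sigma_{t+1}|\chi_{t+1}|^2\big):\ \chi_t\in\mathbb F,\ \chi_0=1,\ \chi_j=0\Big\}.
$$

**Lemma 5.**

(a) $|g_0|^2\Delta_k\ge q_k-q_m$ for all $m\ge k$.

(b) Suppose $b_t>0$ for $t<j$, and $\sigma_t=b_{t-1}+b_t-|g_t|^2-|Ag_t|^2$ for $1\le t<j$. Then
$$
q_j=|g_0|^2-b_0+\Big(\sum_{t<j}b_t^{-1}\Big)^{-1}.
$$

(c) Suppose all $b_t>0$, $\sum_tb_t^{-1}=\infty$, and

$$
b_{t-1}+b_t\ge|g_t|^2+|Ag_t|^2\qquad(t\ge1). \tag{15}
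$$

Then $\Delta_k\ge\big(|g_0|^2\sum_{t<k}b_t^{-1}\big)^{-1}$ for all $k$.

*Proof.* (a) Take the directed cycle on nodes $0,\dots,m$, with $l_{t,t+1}=l_{m,0}=1$. Let $O_t$ be the orthogonal projector onto $g_t^\perp$. Take $C_0=0$ and, for $t\ge1$, choose sensors with

$$
C_t^*R_t^{-1}C_t=\varepsilon^{-1}O_t+\sigma_t\,g_tg_t^*/|g_t|^4,
$$

omitting the last term if $g_t=0$. The chain started at node $0$ is $\theta_t=t$.

For $j\le m$, consider a minimizer in (5) for $g_0^*D_{0,j}g_0$. Its cost is at most $q_j$. As $z_j=0$ and $z_t=w_t+Az_{t+1}$, it stays bounded when $\varepsilon\to0$. Every limit point has $z_t\in\mathbb Fg_t$ for all $t\le j$. Hence $g_0^*D_{0,j}g_0\to q_j$. Now use $D_{0,k}-D_{0,m}\le\Delta_kI$.

(b) Multiplying $g_1,g_2,\dots$ by scalars of modulus one does not change $q_j$, so we may assume $g_t^*Ag_{t+1}=b_t$. The cost then equals $|g_0|^2-b_0+\sum_{t<j}b_t|\chi_t-\chi_{t+1}|^2$. Cauchy–Schwarz gives its minimum.

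(c) Choose $\sigma_t$ as in (b) and let $m\to\infty$ in (a). ∎

**Theorem 2.** Let $0\neq A\in\mathbb F^{n\times n}$ and $Q=I$. The following bounds hold for all $k\ge1$, with constants $a_1,a_2,a_3>0$ depending only on $A$.

(i) If $\Lambda=\emptyset$, then
$$
\Delta_k\le\frac{8}{(1-r)^4}\,r^{2k-2}.
$$
If moreover the maximum in (3) is attained in $\mathbb F^n$, then $\Delta_k\ge\dfrac{1-r^2}{1+r^2}\,r^{2k}$.

(ii) If $\Lambda\ne\emptyset$ and every $\lambda\in\Lambda$ is semisimple, then
$$
k^{-1}\le\Delta_k\le a_1k^{-1/K}.
$$
If moreover the maximum in (4) is attained at some $\lambda\in\mathbb F$, then $\Delta_k\ge a_2k^{-1/K}$.

(iii) If some $\lambda\in\Lambda$ is not semisimple, then $\Delta_k\ge a_3$.

The additional conditions in (i) and (ii) always hold for $\mathbb F=\mathbb C$. In every case, $\Delta_k$ is unchanged if the supremum is restricted to collectively observable networks with primitive $\mathcal L$.

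*Proof. Upper bounds.* In case (i), apply (9) with $\chi_t=1$ for $t<k$. The right side is $c_{k-1}$, which Lemma 3 bounds. In case (ii), take $\chi_t=1-t/k$. Since $c_t\le\|z_t\|^2$, Lemma 4 bounds the right side of (9) by $Mk^{-1/K}$. In both cases let $m\to\infty$.

*Lower bound in (i).* Let $v\in\mathbb F^n$ be a unit maximizer in (3), and set $g_t=r^tv$. Then $b_t=|v^*Av|r^{2t+1}$, and (15) holds with equality because $r+r^{-1}=2/\kappa$. Lemma 5(c) gives $\Delta_k\ge|v^*Av|(1-r^2)r^{2k-1}$. Finally, $|v^*Av|\ge\kappa/2=r/(1+r^2)$.

*The bound $1/k$ in (ii).* Let $v$ be an eigenvector for $\lambda\in\Lambda$. If $\lambda\in\mathbb F$, choose $v\in\mathbb F^n$ and put $g_t=\lambda^{-t}v$. Otherwise put $g_t=\operatorname{Re}(\lambda^{-t}v)$, with the phase of $v$ chosen to minimize $|\operatorname{Re}v|$. This minimum is positive because $v$ and $\bar v$ are independent.

In both cases $Ag_{t+1}=g_t$, so (15) holds with equality. The numbers $b_t=|g_t|^2$ are bounded and at least $|g_0|^2$. Lemma 5(c) gives $\Delta_k\ge1/k$.

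*The bound $a_2k^{-1/K}$ in (ii).* Replacing $A$ by $\bar\lambda A$ leaves (1) unchanged. So assume that $\lambda=1$ attains (4), and write $\Pi=\Pi_1$, $\alpha=1/K$ and $\gamma=(1-\alpha)/2$.

Choose a unit vector $v\in\mathbb F^n$ with $\Pi\Pi^*v=K^2v$. It lies in the range of $\Pi$, so $Av=\Pi v=v$. The vector $d=\frac12(\alpha v-\alpha^2\Pi^*v)$ satisfies

$$
\Pi d=-\gamma v,\qquad v^*d=\alpha\gamma,\qquad|d|^2=\alpha^2\gamma .
$$

Since $I-A$ is invertible on $\ker\Pi$, there is $u\in\mathbb F^n$ with $(I-A)u=d+\gamma v$. For large real $\tau$, set $\delta=\tau^{-1/2}$ and

$$
g(\tau)=\tau^\gamma(1+\tau^{-1/2})(v+u/\tau),\qquad w(\tau)=g(\tau)-Ag(\tau+1),\qquad e(\tau)=\operatorname{Re}g(\tau)^*w(\tau).
$$

Each of these is a power of $\tau$ times a convergent power series in $\delta$, so the expansions may be differenced term by term. We find

$$
\begin{aligned}
w(\tau)&=\tau^{\gamma-1}\big[-\gamma v-(\gamma-\tfrac12)\delta v+(1+\delta)(d+\gamma v)+O(\delta^2)\big]\\
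&=\tau^{\gamma-1}\big[(1+\delta)d+\tfrac12\delta v+O(\delta^2)\big],\\
|w(\tau)|^2&=\tau^{-\alpha-1}\big[\alpha^2\gamma+(2\alpha^2\gamma+\alpha\gamma)\delta+O(\delta^2)\big],\\
e(\tau)&=\tau^{-\alpha}\big[\alpha\gamma+(2\alpha\gamma+\tfrac12)\delta+O(\delta^2)\big],\\
e(\tau)-e(\tau+1)&=\tau^{-\alpha-1}\big[\alpha^2\gamma+(\alpha+\tfrac12)(2\alpha\gamma+\tfrac12)\delta+O(\delta^2)\big].
\end{aligned}
$$

Consequently,

$$
e(\tau)-e(\tau+1)-|w(\tau)|^2=\tau^{-\alpha-1}\big[(\tfrac\alpha2+\tfrac14)\delta+O(\delta^2)\big]>0 \tag{16}
$$

for all $\tau\ge\tau_0$, if $\tau_0$ is large enough. Put $g_t=g(\tau_0+t)$. At $\tau=\tau_0+t-1$, the left side of (16) equals

$$
\operatorname{Re}g_{t-1}^*Ag_t+\operatorname{Re}g_t^*Ag_{t+1}-|g_t|^2-|Ag_t|^2 .
$$

Hence (15) holds. For large $\tau_0$ we also have $\frac12\le b_t/(\tau_0+t)^{1-\alpha}\le2$ for all $t$. So $\sum_{t<k}b_t^{-1}$ diverges and is $O(k^\alpha)$. Lemma 5(c) gives the claim.

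*Case (iii).* Choose $v_1\ne0$ and $v_2$ with $Av_1=\lambda v_1$ and $Av_2=\lambda v_2+v_1$, both in $\mathbb F^n$ if $\lambda\in\mathbb F$. Put

$$
g_t=\lambda^{-t}(v_2-t\lambda^{-1}v_1).
$$

If $\lambda\notin\mathbb F$, take the real part instead, and note that $v_1,v_2,\bar v_1,\bar v_2$ are independent. In either case $Ag_{t+1}=g_t$ and $|g_t|\ge a(1+t)$ for some $a>0$. The sequence lies in an invariant subspace $W\subseteq\mathbb F^n$ on which $B=A|_W$ has only eigenvalues of modulus one.

Any $y\in W$ can be steered to zero at arbitrarily small cost, a property known as null controllability with vanishing energy [11]. Indeed, the least value of $\sum_{t<j}|w_t|^2$ over deterministic paths in $W$ from $y$ to $0$ in $j$ steps is

$$
y^*\Big(\sum_{t<j}B^tB^{*t}\Big)^{-1}y .
$$

For $0\neq u\in W$, the sequence $B^{*t}u$ does not tend to zero, so $\sum_t|B^{*t}u|^2=\infty$. By monotonicity and compactness of the unit sphere, the least eigenvalue of the Gramian tends to infinity. The cost therefore tends to zero.

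Fix $k$ and $\varepsilon>0$. Keep $g_0,\dots,g_k$, and replace the later vectors by a continuation of cost at most $\varepsilon$ that vanishes from some time $m$ on. Take all $\sigma_t=0$. Then $q_m\le\varepsilon$, while Lemma 5(b) gives $q_k=(\sum_{t<k}|g_t|^{-2})^{-1}$. Apply Lemma 5(a) and let $\varepsilon\to0$. In terms of the original sequence,

$$
\Delta_k\ge\Big(|g_0|^2\sum_{t\ge0}|g_t|^{-2}\Big)^{-1}>0. \tag{17}
$$

*Restriction of the supremum.* The quantity $\|D_{i,k}-\Omega_i\|_2=\sup_{m\ge k}\|D_{i,k}-D_{i,m}\|_2$ is lower semicontinuous in $(\mathcal L,S_1,\dots,S_N)$. Replace $\mathcal L$ by $(1-\varepsilon)\mathcal L+\varepsilon\mathbf 1\mathbf 1^T/N$, and append the rows $\varepsilon I$ to $C_1$ with independent unit noise. The new network is primitive and collectively observable. Letting $\varepsilon\to0$ proves the last assertion. ∎

**Remark 2.** For real $A$, separating real and imaginary parts turns a complex network for $A$ into a real network for $I_2\otimes A$ with the same errors. The numbers $r$ and $K$ are the same for $A$ and $I_2\otimes A$. So for a real plant made of two identical independent axes, the orders in (i) and (ii) are exact with no additional condition. For a general real plant with only nonreal extremizers, the trichotomy and the upper bounds hold, but we do not determine the exact order.

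**Remark 3.** Theorem 1 and the upper bounds use only $S_i\ge0$. They therefore also cover the variants in [1, Section IV-B], where the measurements have their own constant nonnegative weights.

## IV. Applications to Distributed Filtering

### A. Accuracy and Locality of the Steady State

**Corollary 1.** Suppose (2) is solvable and $0<P_{j,0}\le pI$ for all $j$, with $p\ge1$. If $\epsilon=p\Delta_k\|P_i\|_2<1$, then

$$
(1+\epsilon)^{-1}P_i\le P_{i,k}\le(1-\epsilon)^{-1}P_i .
$$

*Proof.* By (7) and $I\le\|P_i\|_2P_i^{-1}$, the matrix $P_{i,k}^{-1}$ lies between $(1-\epsilon)P_i^{-1}$ and $(1+\epsilon)P_i^{-1}$. ∎

This bound depends on the network only through the node's own steady-state matrix. Poorly informed nodes elsewhere do not weaken it.

**Corollary 2.** Suppose two networks for the same plant have the same sensors and weights at all nodes that reach node $i$ in at most $k-1$ hops. Then their limits satisfy $\|\Omega_i-\Omega_i'\|_2\le\Delta_k$.

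*Proof.* The matrix $D_{i,k}$ is the same for both networks, and both limits lie between $D_{i,k}-\Delta_kI$ and $D_{i,k}$. ∎

### B. Stability Margin of the Steady-State Filter

Suppose (2) is solvable, and put $\bar P_i=(\sum_jl_{ij}P_j^{-1}+S_i)^{-1}$. The noise-free errors of the steady-state filter obey $\tilde x_{k+1}=\mathcal A\tilde x_k$, where $\mathcal A$ has blocks $l_{ij}A\bar P_iP_j^{-1}$. The same matrix governs the Lyapunov equation for the true error covariance in [1, Section IV-A].

**Theorem 3.** If $\Lambda=\emptyset$ and (2) is solvable, then $\rho(\mathcal A)\le r$. More precisely, for $k\ge1$,

$$
\max_i|P_i^{-1}\tilde x_{i,k}|\le\frac{2r^{k-1}}{(1-r)^2}\max_j|P_j^{-1}\tilde x_{j,0}| .
$$

*Proof.* Let $G_i=\bar P_iA^*P_i^{-1}$ and fix a unit vector $z$. By (6) and $D_{j,m}\to P_j^{-1}$, the optimal paths of horizon $m$ converge at each fixed time, as $m\to\infty$, to the path $z_{t+1}=G_{\theta_t}z_t$. Lemma 3 gives $\|z_k\|\le2r^{k-1}/(1-r)^2$ for this limit.

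The vectors $u_{i,k}=P_i^{-1}\tilde x_{i,k}$ satisfy $u_{i,k+1}=G_i^*\sum_jl_{ij}u_{j,k}$. Iterating gives $z^*u_{i,k}=\mathbb E\,z_k^*u_{\theta_k,0}$. Cauchy–Schwarz proves the displayed bound, and taking $k$th roots gives $\rho(\mathcal A)\le r$. ∎

## V. Examples

The following examples are real, have $Q=I$, and are evaluated in closed form.

**An unstable scalar plant.** Let $A=2$, so $r=1/2$. Then $\Delta_k$ has exact order $4^{-k}$, and $\rho(\mathcal A)\le1/2$ for every network on which (2) is solvable. If all sensors within $d$ hops of node $i$ are zero, then $P_i\ge D_{i,d+1}^{-1}\ge4^d$. The bound $\rho(\mathcal A)^2\le\beta$ from [1] then has $\beta\ge1-4^{-d}$.

**A nilpotent plant.** Let $A=\begin{bmatrix}0&a\\0&0\end{bmatrix}$ with $a>0$. The maximum in (3) is $a/\sqrt{1+a^2}$ and is attained at a real vector. The exact order is $r^{2k}$ with $r=(\sqrt{1+a^2}-1)/a$. Thus the eigenvalues of $A$ alone do not determine the rate.

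**Position and velocity.** Let $A=\begin{bmatrix}1&1\\0&\mu\end{bmatrix}$. For $|\mu|<1$, we have $K^2=1+(1-\mu)^{-2}$, so $\Delta_k$ has exact order $k^{-\alpha}$ with

$$
\alpha=\frac{1-\mu}{\sqrt{1+(1-\mu)^2}} .
$$

This exponent tends to zero as $\mu\to1$. At $\mu=1$, the constant-velocity model, (17) with $g_t=(-t,1)^T$ gives

$$
\Delta_k\ge\Big(\sum_{t\ge0}\frac1{1+t^2}\Big)^{-1}>0.48\qquad\text{for every }k .
$$

For this plant, the iteration converges on each network satisfying the assumptions of [1], but no number of steps suffices for all of them. The tracking model simulated in [1] also falls under case (iii).

## VI. Conclusion

With positive definite process noise and row stochastic weights, the information form of the HCRE iteration always converges. The eigenvalues of $A$ on the unit circle decide whether this convergence is uniformly exponential, uniformly polynomial or not uniform over networks. The orders $r^{2k}$ and $k^{-1/K}$ are exact for complex data and for real data with real extremizers. The exact order for the remaining real plants is left open.

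## References

[1] J. Qian, P. Duan, Z. Duan and L. Shi, "Harmonic-coupled Riccati equation and its applications in distributed filtering," arXiv:2211.11247.

[2] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, 2014.

[3] W. Li, Z. Wang, D. W. C. Ho and G. Wei, "On boundedness of error covariances for Kalman consensus filtering problems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[4] Z. Hu, B. Chen, C. Sun and L. Yu, "Covariance-intersection-based distributed Kalman filtering: Stability problems revisited," arXiv:2504.05681.

[5] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, 1993.

[6] J. C. Engwerda, A. C. M. Ran and A. L. Rijkeboer, "Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$," *Linear Algebra Appl.*, vol. 186, 1993.

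[7] C.-H. Guo and P. Lancaster, "Iterative solution of two matrix equations," *Math. Comp.*, vol. 68, 1999.

[8] H. J. Chizeck, A. S. Willsky and D. Castanon, "Discrete-time Markovian-jump linear quadratic optimal control," *Int. J. Control*, vol. 43, 1986.

[9] R. L. Frank, B. Simon and T. Weidl, "Eigenvalue bounds for perturbations of Schrödinger operators and Jacobi matrices with regular ground states," *Comm. Math. Phys.*, vol. 282, 2008.

[10] S. Demko, W. F. Moss and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[11] E. Priola and J. Zabczyk, "Null controllability with vanishing energy," *SIAM J. Control Optim.*, vol. 42, 2003.
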